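# Two-Stage Local Estimation in Deterministic Dynamic Models: A Corrected Limit Theorem With an Elementary Proof

Claude

*Autonomous unpublished manuscript*

Chen and Wu (2008a) stated that three two-stage local polynomial estimators of a time-varying coefficient in a differential equation are asymptotically normal with variance of order $1/(nh_2)$, where $h_1$ and $h_2$ are the bandwidths of the two stages. We show that this statement is false, so it has no proof as printed. We then prove a corrected theorem for all three estimators, under weaker smoothness conditions, for any bounded symmetric density kernel with compact support, and over the whole original range of bandwidths. The theorem concerns a single coefficient, the only case that the original hypotheses allow. When the noise variance is positive, the asymptotic variance is at least of order $1/\{n\max(h_1,h_2)^3\}$. The proof is self-contained and needs only two moments of the errors. In the nondegenerate case, we also determine exactly when the published statement holds.

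KEY WORDS: Asymptotic normality; Derivative estimation; Equivalent kernel; Ordinary differential equation; Two-stage estimation.

## 1. INTRODUCTION

Many biomedical processes are modeled by differential equations whose inputs change over time and cannot be measured. In HIV-1 infection, for example, the viral load is observed with error, and the rate of virus production must be inferred from it. With this application in view, Chen and Wu (2008a), hereafter CW, considered the model

$$X'(t)=\sum_{l=1}^d a_l(t)Z_l(t)-g[X(t)],\qquad Y_i=X(t_i)+\sigma(t_i)e_i,\quad i=1,\dots,n. \tag{1}$$

Here $g$ is known, $\gamma(t)=(Z_1(t),\dots,Z_d(t))^T$ is a vector of continuous covariate functions with $Z_1=1$, and the errors have mean 0 and variance 1. Their procedure estimates $X$ and $X'$ with a bandwidth $h_1$, and then smooths $\widehat X'+g[\widehat X]$ with a bandwidth $h_2$. Their main result (theorem 1, with the variants in theorems 2 and 3) asserts asymptotic normality at the rate $(nh_2)^{1/2}$.

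Smoothing before fitting the equation goes back to Varah (1982). Brunel (2008), Liang and Wu (2008), and Gugushvili and Klaassen (2012) studied this approach for constant parameters. For time-varying parameters, the closest work besides CW is that of Chen and Wu (2008b), whose theory concerns a linear equation, and Lian (2009), who considered the bias and variance with noisy covariates and several trajectories. Our comparison is with CW only. We have not checked the formulas of Chen and Wu (2008b), which may overlap with ours when $g$ is linear. We know of no earlier correction of CW's theorems.

The published result cannot be proved, because it omits the noise in the estimated derivative. We give a short counterexample and prove the limit theorem that does hold. CW's argument rests on the uniform convergence theorem of Mack and Silverman (1982) and on stochastic expansions taken from Fan and Gijbels (1996) and Huang and Fan (1999), with a separate expansion for each first-stage degree. Ours uses none of these and treats the three estimators together. One application of the Cauchy–Schwarz inequality removes the linear noise terms in which they differ, and one variance calculation reduces the rest to a sum of independent variables.

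The ingredients are classical. Equivalent kernels and the bias calculation by local moments are standard (Ruppert and Wand 1994; Fan and Gijbels 1996), and the reduction of a double sum is the projection method of Hoeffding (1948). Repeated local smoothing was analyzed by Fan and Zhang (1999) and He and Huang (2009). Moving the derivative onto the second-stage weight is also the mechanism behind the root-$n$ results of Brunel (2008) and Gugushvili and Klaassen (2012).

Section 2 defines the estimators, and Section 3 states the corrected theorem. Section 4 gives the counterexample and the range of validity of the published statement. Section 5 treats the bandwidth, and Section 6 concludes. The conditions and the proofs of the theorems are in the Appendix.

## 2. TWO-STAGE LOCAL ESTIMATORS

CW's theorems require the inverse of $\Gamma(t_0)=\gamma(t_0)\gamma(t_0)^T$. This matrix has rank one, so their hypotheses force $d=1$. The restriction is intrinsic: if $d\ge2$ and $Z_2$ is smooth, then replacing $(a_1,a_2)$ by $(a_1+Z_2,a_2-1)$ leaves the distribution of the data unchanged. We therefore lose no case of their theorems by writing the state equation as

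$$a(t)=X'(t)+g[X(t)]. \tag{2}$$

For a kernel $\phi$ and a bandwidth $b$, write $\phi_b(x)=\phi(x/b)/b$. For $p=1,2$, let $\widehat X_p^{(0)}(t)$ and $\widehat X_p^{(1)}(t)$ be the value and slope at $t$ of the polynomial of degree $p$ fitted to the points $(t_k,Y_k)$ by least squares with weights $K_{h_1}(t_k-t)$.

The second stage fits a polynomial of fixed degree $q\ge0$ with weights $K_{h_2}(t_i-t_0)$. Its value at $t_0$ is a linear combination of the responses, with coefficients $w_i$ that depend only on the design $\mathcal D=(t_1,\dots,t_n)$. The estimators are

$$\widehat a(t_0)=\sum_{i=1}^n w_i\big\{\widehat X^{(1)}_{p_1}(t_i)+g[\widehat X^{(0)}_{p_0}(t_i)]\big\}. \tag{3}$$

The choices $(p_0,p_1)=(1,1)$, $(2,2)$, and $(1,2)$ give the local linear, local quadratic, and local mixture estimators $\widehat a_L$, $\widehat a_Q$, and $\widehat a_M$. The required fits exist with probability tending to 1, and (3) may be defined arbitrarily otherwise.

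## 3. ASYMPTOTIC RESULTS

Let $\mu_j=\int u^jK(u)\,du$, $P_q(u)=(1,u,\dots,u^q)^T$, $h=\max(h_1,h_2)$, and $r_n=h_1^2+h_2^{q+1}$. Let $f$ be the design density. Coordinates of a vector are numbered from 0 and denoted by $[\,\cdot\,]_j$. Put

$$S=\int P_q(u)P_q(u)^TK(u)\,du,\qquad \widetilde S=\int P_q(u)P_q(u)^TK(u)\frac{f(t_0+h_2u)}{f(t_0)}\,du .$$

The equivalent kernel of the second stage is $K^*=[S^{-1}P_q]_0K$, and its finite-bandwidth version is $\widetilde K=[\widetilde S^{-1}P_q]_0K$. Note that $\widetilde S\to S$ and $\int K^*=1$. Define

$$D(x)=\frac{xK_{h_1}(x)}{\mu_2h_1^2},\qquad \Psi=\widetilde K_{h_2}*D,\qquad v_n^2=\frac1n\int\Psi^2, \tag{4}$$

where $*$ denotes convolution. Thus $D$ is the kernel of the first-stage slope, and $\Psi$ combines the two stages. With all functions of time evaluated at $t_0$, the biases are

$$\begin{aligned}
\beta_Q&=\frac{h_2^{q+1}a^{(q+1)}}{(q+1)!}\int u^{q+1}K^*(u)\,du+h_1^2\frac{\mu_4}{6\mu_2}X''',\\
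\beta_M&=\beta_Q+h_1^2\frac{\mu_2}{2}X''g'[X],\\
\beta_L&=\beta_M+h_1^2\frac{\mu_4-\mu_2^2}{2\mu_2}X''\frac{f'}{f}.
\end{aligned} \tag{5}$$

**Theorem 1.** Assume conditions 1–4 in the Appendix, and let $h_1\to0$, $h_2\to0$, $nh_1^3\to\infty$, and $nh_2\to\infty$. Let $\widehat a$ be any of the three estimators, and let $\beta$ be its bias in (5). Then

$$\widehat a(t_0)-a(t_0)=\beta+v_nN_n+o_P(r_n),\qquad N_n\xrightarrow{d}\mathrm N\!\left(0,\frac{\sigma^2(t_0)}{f(t_0)}\right). \tag{6}$$

Moreover, $v_n^2\ge c/(nh^3)$ for some $c>0$ and all large $n$.

No relation between the two bandwidths is needed. If their ratio converges and the kernel is Lipschitz, then the variance takes a simpler form. Let $L(u)=\mu_2^{-1}\int_u^\infty xK(x)\,dx$, which is a symmetric density.

**Corollary 1.** Suppose in addition that $K$ is Lipschitz on $\mathbb R$ and that $h_1/h_2\to\rho\in[0,\infty]$.

(a) If $\rho=0$, then $nh_2^3v_n^2\to\int\{(K^*)'\}^2$.

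(b) If $0<\rho<\infty$, then $nh_2^3v_n^2\to\int\{(K^*)'*L_\rho\}^2$.

(c) If $\rho=\infty$, then $nh_1^3v_n^2\to\mu_2^{-2}\int u^2K^2(u)\,du$.

## 4. COMPARISON WITH THE PUBLISHED THEOREMS

For the bandwidths of Theorem 1, CW's theorems 1–3 assert that

$$\sqrt{nh_2}\,\{\widehat a(t_0)-a(t_0)-\lambda+o_P(r_n)\}\xrightarrow{d}\mathrm N(0,\Sigma),\qquad \Sigma=\frac{\sigma^2\{g'[X]\}^2}{f}\int (K^*)^2. \tag{7}$$

In our notation, their biases are

$$\lambda_Q=\beta_Q,\qquad \lambda_M=\beta_M+\tfrac12h_1^2(1-\mu_2)X''g'[X],\qquad \lambda_L=\beta_L+\tfrac12h_1^2\mu_2X''f'/f .$$

We read (7) in its weakest sense, as saying that the limit holds for some remainder of order $o_P(r_n)$.

### 4.1 A Counterexample

This example does not depend on Theorem 1. Take $X=a=0$, $g[x]=x$, $\sigma=1$, and standard normal errors. Let the design be uniform on $[-1/2,1/2]$, and let $t_0=0$. Use the Epanechnikov kernel with $q=1$, $h_1=n^{-1/4}$, and $h_2=n^{-1/5}$. All of CW's conditions hold, and these bandwidths are of the kind recommended in their remark 1. Because $\lambda=0$ and $\sqrt{nh_2}\,r_n\to1$, assertion (7) says that $n^{2/5}\widehat a(0)$ converges in distribution to $\mathrm N(0,3/5)$.

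The largest gap in the design is $O_P(\log n/n)$, so the fits exist with probability tending to 1. Since $g$ is linear, each estimator has the form $\sum_kW_kY_k$, where $W_k$ depends only on $\mathcal D$ and vanishes for $|t_k|>2h_2$.

Apply the procedure to the artificial responses $Y_k=t_k$. The first stage returns the values $t_i$ and the slopes 1. The second stage then fits the line $1+t$ and returns 1. Hence

$$1=\Big(\sum_kW_kt_k\Big)^2\le\sum_kW_k^2\sum_{|t_k|\le2h_2}t_k^2 .$$

The last sum has expectation $O(nh_2^3)=O(n^{2/5})$, so $n^{4/5}\sum_kW_k^2\to\infty$ in probability. For the actual data, $\widehat a(0)$ given $\mathcal D$ is exactly $\mathrm N(0,\sum_kW_k^2)$. Therefore

$$n^{2/5}|\widehat a(0)|\to\infty\quad\text{in probability},$$

and (7) is false for all three estimators.

### 4.2 Range of Validity

Let $s_n=v_n\{\sigma^2(t_0)/f(t_0)\}^{1/2}$ and $\tau_n=\{\Sigma/(nh_2)\}^{1/2}$ be the true and the published asymptotic standard deviations.

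**Theorem 2.** Under the assumptions of Theorem 1, suppose that $\Sigma>0$. Then (7) holds if and only if

$$|s_n-\tau_n|+|\beta-\lambda|=o(r_n+\tau_n). \tag{8}$$

In particular, (7) fails whenever $h_1^3=o(h_2)$ and $nh_2r_n^2=O(1)$.

The last case includes CW's recommended choice, $h_2\asymp n^{-1/(2q+3)}$ with $h_1=o(h_2^{(q+1)/2})$.

*Remark 1.* The noise in the first-stage slope is the term $\mathbf D_{n2}$ in CW's equation (A.7). They bound it by $o_P(b_{n2})$, where $b_{n2}\ge\{\log(1/h_1)/(nh_1^3)\}^{1/2}$. It is then dropped in their equation (A.9), although the remainder there is only $o_P(r_n)$. Up to a scaling of coordinates, $\mathbf D_{n2}$ is the vector $U$ in our proof, and it supplies the entire normal limit in (6).

## 5. BANDWIDTH SELECTION

Consider $q=1$ under the assumptions of Theorem 1, with a Lipschitz kernel and $h_1=o(h_2)$. Then $K^*=K$, and all three estimators have asymptotic bias and variance

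$$\tfrac12h_2^2\mu_2a''(t_0)\qquad\text{and}\qquad\frac{\sigma^2(t_0)}{nh_2^3f(t_0)}\int (K')^2 .$$

If $\sigma(t_0)a''(t_0)\ne0$, then the sum of the squared bias and the variance is minimized at

$$h_2=\left\{\frac{3\sigma^2(t_0)\int(K')^2}{f(t_0)\mu_2^2\,a''(t_0)^2}\right\}^{1/7}n^{-1/7}.$$

The resulting error is of order $n^{-2/7}$, rather than the published $n^{-2/5}$. This is the familiar rate for the first derivative of a regression function with three derivatives (Stone 1980).

## 6. SUMMARY AND DISCUSSION

By (2), estimating the coefficient requires estimating a derivative, and a second smoothing step does not remove that cost. Two qualitative conclusions of CW survive: the three estimators are asymptotically normal, and they share one asymptotic variance. The variance itself, the optimal rate, and two of the three bias formulas need correction. We have not examined CW's discretization estimator or data-driven bandwidths. Estimating several coefficients requires additional information, such as the repeated trajectories of Lian (2009).

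## APPENDIX: PROOFS OF THEOREMS

The bandwidths are nonrandom, and we use the following conditions.

1. The times $t_i$ are iid with a density $f$ that is continuously differentiable near $t_0$, and $f(t_0)>0$. The errors $e_i$ are iid with mean 0 and variance 1, and are independent of the times.
2. The function $g$ is twice continuously differentiable on $\mathbb R$.
3. The functions $\sigma^2$, $X'''$, and $a^{(q+1)}$ are continuous near $t_0$.
4. The kernel $K$ is a bounded symmetric density with compact support.

CW assume one more derivative of both $g$ and $X$, and also that $g'[X(t_0)]\ne0$. Boundedness of $K$ is not in their list of conditions, but the lemma used in their proof requires a bounded Lipschitz kernel.

Take $t_0=0$. By rescaling $K$ and the bandwidths, we may assume that $K$ vanishes outside $[-1,1]$; this changes none of $\widehat a$, $\beta$, and $\Psi$. Only observations in $[-2h,2h]$ then enter the estimators. Throughout, $n$ is large, $C$ and $c$ are positive constants that may change from line to line, and the index $i$ ranges over $I=\{i:|t_i|\le h_2\}$ unless stated otherwise. Put

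$$u_{ik}=\frac{t_k-t_i}{h_1},\qquad J_{ik}=\frac{1\{|u_{ik}|\le1\}}{nh_1},\qquad m_{ij}=\frac1n\sum_{k}u_{ik}^jK_{h_1}(t_k-t_i),$$

and $M_i=(m_{i,j+l})_{0\le j,l\le p}$. For $j=0,1$, the normal equations give

$$\widehat X_p^{(j)}(t_i)=\sum_k\ell^{(j)}_{ik}Y_k,\qquad \ell_{ik}^{(j)}=\frac{[M_i^{-1}P_p(u_{ik})]_j}{nh_1^j}K_{h_1}(t_k-t_i).$$

Similarly, $w_i=n^{-1}\widehat\theta^{\,T}\Phi_{h_2}(t_i)$, where $\Phi=P_qK$ and $\widehat\theta$ is the first column of the inverse of

$$\frac1n\sum_iP_q(t_i/h_2)P_q(t_i/h_2)^TK_{h_2}(t_i).$$

This matrix has mean $f(0)\widetilde S$, which tends to a positive definite limit, and its entries have variance $O\{1/(nh_2)\}$. If $\theta$ is the first column of $\{f(0)\widetilde S\}^{-1}$, it follows that

$$\theta=O(1),\qquad\widehat\theta-\theta=O_P\{(nh_2)^{-1/2}\},\qquad\theta^T\Phi=\widetilde K/f(0). \tag{A.1}$$

Finally, we measure the irregularity of the design near $t_i$ by

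$$\delta_i=h_1^{-1}\max_{0\le j\le5}\big|m_{ij}-\mu_jf(t_i)-h_1\mu_{j+1}f'(0)\big| .$$

**Lemma 1.** Under the assumptions of Theorem 1,

$$\max_i h_1\delta_i=o_P(1),\qquad\sum_i|w_i|\delta_i^2=o_P(1). \tag{A.2}$$

On events that depend only on $\mathcal D$ and have probability tending to 1, the following bounds hold for all $i$ and $k$, for $p=1,2$, and for $j=0,1$:

$$\sum_i|w_i|\le C,\qquad\sum_kJ_{ik}\le C,\qquad\sum_i|w_i|J_{ik}\le\frac C{nh}, \tag{A.3}$$

$$|\ell^{(j)}_{ik}|\le Ch_1^{-j}J_{ik},\qquad\Big|\ell^{(1)}_{ik}-\frac{D(t_k-t_i)}{nf(t_i)}\Big|\le C(1+\delta_i)J_{ik}. \tag{A.4}$$

Also, $\max_i|\widehat X_p^{(0)}(t_i)|\le C$ with probability tending to 1.

*Proof.* Cover $[-2h,2h]$ by $O(1/h_1)$ subintervals of $[-3h,3h]$ of length $h_1$. The sum of $1+|e_k|$ over the times in any one of them has mean and variance $O(nh_1)$. By Chebyshev's inequality, all these sums are at most $Cnh_1$, except with probability $O\{1/(nh_1^2)\}=o(1)$. By the same inequality and (A.1), we have $|I|\le Cnh_2$ and $\max_i|w_i|\le C/(nh_2)$ with probability tending to 1. At most $Cn\min(h_1,h_2)$ indices in $I$ then have $t_i$ within $h_1$ of a given $t_k$. These bounds give (A.3).

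Now condition on $t_i$, with $|t_i|\le h_2$. Each term of $m_{ij}$ is bounded by $C/(nh_1)=o(h_1)$, and the terms with $k\ne i$ are iid. Uniformly in $t_i$,

$$E(m_{ij}\mid t_i)=\int u^jK(u)f(t_i+h_1u)\,du+o(h_1)=\mu_jf(t_i)+h_1\mu_{j+1}f'(0)+o(h_1),$$

and $\operatorname{var}(m_{ij}\mid t_i)\le C/(nh_1)=o(h_1^2)$. Thus $E\sum_i\delta_i^2=o(nh_2)$, which gives the second part of (A.2).

Hoeffding's (1963) inequality states that a sum of at most $n$ independent variables, each bounded in absolute value by $b$, deviates from its mean by more than $\eta$ with probability at most $2\exp\{-\eta^2/(2nb^2)\}$. Here this bound is $2\exp(-c\eta^2nh_1^2)$, which is $o(1/n)$ because $nh_1^2\ge n^{1/3}$. A union bound gives the first part of (A.2).

Let $S^{(p)}=(\mu_{j+l})_{0\le j,l\le p}$, which is positive definite. By (A.2), the matrices $M_i$ are uniformly close to $f(t_i)S^{(p)}$. With probability tending to 1, their inverses are therefore uniformly bounded, and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives

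$$\|M_i^{-1}-\{f(t_i)S^{(p)}\}^{-1}\|\le Ch_1(1+\delta_i).$$

By the symmetry of $K$, $[(S^{(p)})^{-1}P_p(u)]_1=u/\mu_2$ for both $p=1$ and $p=2$. This proves (A.4). Finally, $|\widehat X_p^{(0)}(t_i)|\le C\sum_kJ_{ik}(1+|e_k|)$, which is uniformly bounded by the first paragraph. ∎

### Proof of Theorem 1

Because $\int D=0$ and $\int xD(x)\,dx=1$, we have $\int x\Psi(x)\,dx=\int\widetilde K\to1$. The function $\Psi$ vanishes outside $[-2h,2h]$, so the Cauchy–Schwarz inequality gives

$$v_n^2\ge c/(nh^3). \tag{A.5}$$

In Steps 1 and 2 we work on the design events of Lemma 1. The weights $\ell^{(j)}_{ik}$ are those of the fit of degree $p=p_j$. Write $G_i=g'[X(t_i)]$ and $\varepsilon_k=\sigma(t_k)e_k$.

*Step 1: The bias.* Let $b_i^{(j)}=\sum_k\ell^{(j)}_{ik}X(t_k)-X^{(j)}(t_i)$. A fit of degree $p$ reproduces polynomials of that degree. Taylor's formula, (A.3), and (A.4) therefore give $|b_i^{(0)}|\le Ch_1^2$ and, uniformly in $i$,

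$$b_i^{(j)}=\sum_{s=p+1}^3\frac{h_1^{s-j}}{s!}X^{(s)}(t_i)\big[M_i^{-1}(m_{is},\dots,m_{i,s+p})^T\big]_j+o(h_1^{3-j}).$$

By (A.2), the bracket converges in probability, uniformly in $i$. The term with $(s,j)=(3,0)$ is thus $O_P(h_1^3)$. The limit of the bracket is $\mu_4/\mu_2$ for $(s,j)=(3,1)$ and $\mu_2$ for $(s,j)=(2,0)$. In the remaining case, $(s,j)=(2,1)$, we have $p=1$, and the bracket equals

$$\frac{m_{i0}m_{i3}-m_{i1}m_{i2}}{m_{i0}m_{i2}-m_{i1}^2}=h_1\left\{\frac{\mu_4-\mu_2^2}{\mu_2}\frac{f'(0)}{f(0)}+o_P(1)+O_P(1)\delta_i\right\}$$

uniformly in $i$, because $m_{ij}=h_1\{\mu_{j+1}f'(0)+O(\delta_i)\}$ for $j=1,3$.

In the second stage, $\sum_iw_i=1$ and $\sum_iw_it_i^s=0$ for $1\le s\le q$. By (A.1) and Chebyshev's inequality, $\sum_iw_i(t_i/h_2)^{q+1}\to\int u^{q+1}K^*(u)\,du$ in probability. Also, $\sum_i|w_i|\delta_i=o_P(1)$ by (A.2) and (A.3). Expanding $a$ about 0 and collecting terms, we obtain

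$$\sum_iw_i\{a(t_i)+b_i^{(1)}+G_ib_i^{(0)}\}=a(0)+\beta+o_P(r_n). \tag{A.6}$$

*Step 2: Reduction to one noise term.* Let $\Delta_i=\widehat X^{(0)}_{p_0}(t_i)-X(t_i)$. By (A.3) and (A.4),

$$E(\Delta_i^2\mid\mathcal D)\le C\{h_1^4+1/(nh_1)\}=o(h_1^2).$$

The fitted values lie in a fixed compact interval with probability tending to 1. Replacing $g[\widehat X^{(0)}_{p_0}(t_i)]$ by $g[X(t_i)]+G_i\Delta_i$ thus changes (3) by at most $C\sum_i|w_i|\Delta_i^2=o_P(h_1^2)$. With (2) and (A.6), this yields

$$\widehat a(0)-a(0)=\beta+\sum_k\sum_iw_i\big(\ell^{(1)}_{ik}+G_i\ell^{(0)}_{ik}\big)\varepsilon_k+o_P(r_n).$$

By (A.4), the factor in parentheses is $D(t_k-t_i)/\{nf(t_i)\}+R_{ik}$, where $R_{ik}$ depends only on $\mathcal D$ and $|R_{ik}|\le C(1+\delta_i)J_{ik}$. The Cauchy–Schwarz inequality, (A.2), and (A.3) give

$$\sum_k\Big(\sum_iw_iR_{ik}\Big)^2\le C\sum_k\Big(\sum_i|w_i|J_{ik}\Big)\Big(\sum_i|w_i|(1+\delta_i)^2J_{ik}\Big)=O_P\Big(\frac1{nh}\Big).$$

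Given $\mathcal D$, the contribution of the $R_{ik}$ therefore has mean 0 and variance $O_P\{1/(nh)\}$. It is $o_P(v_n)$ by (A.5). Because $D(0)=0$, we have shown that

$$\widehat a(0)-a(0)=\beta+\widehat\theta^{\,T}U+o_P(v_n)+o_P(r_n), \tag{A.7}$$

where

$$U=\frac1{n^2}\sum_{k}\varepsilon_k\sum_{i\ne k}\frac{\Phi_{h_2}(t_i)D(t_k-t_i)}{f(t_i)}.$$

Here $i$ may range over all of $1,\dots,n$, with the terms outside $I$ equal to 0. The vector $U$ is the same for the three estimators.

*Step 3: Projection.* Given $t_k$, the terms of the inner sum are iid. The design density cancels in their mean, which is exactly $(\Phi_{h_2}*D)(t_k)$. Define

$$\overline U=\frac{n-1}{n^2}\sum_k(\Phi_{h_2}*D)(t_k)\varepsilon_k .$$

Given $\mathcal D$, the $\varepsilon_k$ are centered and independent. Bounding the variance of each inner term by its second moment, and using $\|D\|_2^2\le C/h_1^3$, we get

$$E\|U-\overline U\|^2\le\frac C{n^2}\|\Phi_{h_2}\|_2^2\|D\|_2^2\le\frac C{n^2h_1^3h_2}.$$

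Moreover, $\|\Phi_{h_2}*D\|_2\le\|\Phi\|_1\|D\|_2$, so $E\|\overline U\|^2\le C/(nh_1^3)$. By (A.1),

$$\widehat\theta^{\,T}U-\theta^T\overline U=\widehat\theta^{\,T}(U-\overline U)+(\widehat\theta-\theta)^T\overline U=O_P\{(n^2h_1^3h_2)^{-1/2}\}.$$

This is $o_P(v_n)$ by (A.5), since

$$\frac{nh^3}{n^2h_1^3h_2}\le\frac1{nh_2}+\frac{h_2^2}{nh_1^3}\to0 .$$

*Step 4: Normality.* By (A.1) and (4),

$$\frac{\theta^T\overline U}{v_n}=\frac{n-1}{nf(0)}\sum_k\xi_k,\qquad\xi_k=\frac{\Psi(t_k)\sigma(t_k)e_k}{nv_n}.$$

The $\xi_k$ are iid and centered, and

$$\sum_kE\xi_k^2=\frac{\int\Psi^2\sigma^2f}{\int\Psi^2}\to\sigma^2(0)f(0).$$

Bounding either factor of the convolution by its supremum gives $\|\Psi\|_\infty\le C\min\{h_1^{-2},(h_1h_2)^{-1}\}=C/(h_1h)$. Hence, by (A.5), $|\xi_k|\le\kappa_n|e_k|$ with $\kappa_n^2=Ch/(nh_1^2)\to0$. Since $e_k$ is independent of $t_k$, for every $\eta>0$ we have

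$$\sum_kE\big(\xi_k^21\{|\xi_k|>\eta\}\big)\le CE\big(e_1^21\{|e_1|>\eta/\kappa_n\}\big)\to0 .$$

Lindeberg's central limit theorem shows that $\theta^T\overline U/v_n$ converges in distribution to $\mathrm N(0,\sigma^2(0)/f(0))$. If $\sigma(0)=0$, this follows from the variance alone. Absorbing the $o_P(v_n)$ terms of (A.7) and Step 3 into $v_nN_n$ proves (6). ∎

### Proof of Corollary 1

We have $L'(u)=-uK(u)/\mu_2$, so $\int L=-\int uL'(u)\,du=1$ and $D=-(L_{h_1})'$. Integration by parts and changes of scale give

$$nh_2^3v_n^2=\|\widetilde K'*L_{h_1/h_2}\|_2^2,\qquad nh_1^3v_n^2=\|L'*\widetilde K_{h_2/h_1}\|_2^2 .$$

The difference $\widetilde K-K^*$ is $K$ times a polynomial of degree at most $q$ whose coefficients tend to 0. It tends to 0 in $L^1$, and its derivative tends to 0 in $L^2$. We may thus replace $\widetilde K$ by $K^*$ in both norms, with error $o(1)$.

For square-integrable $\phi$ and integrable $\psi$, the function $\phi*\psi_b=\int\phi(\cdot-bu)\psi(u)\,du$ depends continuously in $L^2$ on $b\ge0$, by continuity of translation. Its value at $b=0$ is $\phi\int\psi$. The first identity now gives (a) and (b), and the second gives (c). ∎

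### Proof of Theorem 2

Let $T_n=\widehat a(0)-a(0)$. Theorem 1 and assertion (7) say, respectively, that

$$T_n=\beta+s_n\zeta_n+o_P(r_n)\qquad\text{and}\qquad T_n=\lambda+\tau_n\zeta_n'+o_P(r_n),$$

where $\zeta_n$ and $\zeta'_n$ are asymptotically standard normal. If (8) holds, then the first representation gives $T_n=\lambda+\tau_n\{\zeta_n+o_P(1)\}+o_P(r_n)$, which is the second.

Conversely, suppose that both hold, and put $\omega_n=r_n+s_n+\tau_n$. The vector $(\beta,\lambda,s_n,\tau_n)/\omega_n$ is bounded. Along any subsequence on which it converges, each representation gives a normal limit, possibly degenerate, for $T_n/\omega_n$. The two limits must have the same mean and variance. Hence $|s_n-\tau_n|+|\beta-\lambda|=o(\omega_n)$. This implies that $s_n=O(r_n+\tau_n)$, and (8) follows.

Finally, if $h_1^3=o(h_2)$, then $h^3=o(h_2)$, and (A.5) gives $s_n/\tau_n\to\infty$. If also $nh_2r_n^2=O(1)$, then $r_n=O(\tau_n)$, so (8) fails. ∎

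## REFERENCES

Brunel, N. J.-B. (2008), "Parameter Estimation of ODE's via Nonparametric Estimators," *Electronic Journal of Statistics*, 2, 1242–1267.

Chen, J., and Wu, H. (2008a), "Efficient Local Estimation for Time-Varying Coefficients in Deterministic Dynamic Models With Applications to HIV-1 Dynamics," *Journal of the American Statistical Association*, 103, 369–384.

——— (2008b), "Estimation of Time-Varying Parameters in Deterministic Dynamic Models," *Statistica Sinica*, 18, 987–1006.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman & Hall.

Fan, J., and Zhang, W. (1999), "Statistical Estimation in Varying Coefficient Models," *The Annals of Statistics*, 27, 1491–1518.

Gugushvili, S., and Klaassen, C. A. J. (2012), "$\sqrt n$-Consistent Parameter Estimation for Systems of Ordinary Differential Equations: Bypassing Numerical Integration via Smoothing," *Bernoulli*, 18, 1061–1098.

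He, H., and Huang, L.-S. (2009), "Double-Smoothing for Bias Reduction in Local Linear Regression," *Journal of Statistical Planning and Inference*, 139, 1056–1072.

Hoeffding, W. (1948), "A Class of Statistics With Asymptotically Normal Distribution," *The Annals of Mathematical Statistics*, 19, 293–325.

——— (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Huang, L.-S., and Fan, J. (1999), "Nonparametric Estimation of Quadratic Regression Functionals," *Bernoulli*, 5, 927–949.

Lian, H. (2009), "Time-Varying Coefficients Estimation in Differential Equation Models With Noisy Time-Varying Covariates," arXiv:0910.1027.

Liang, H., and Wu, H. (2008), "Parameter Estimation for Differential Equation Models Using a Framework of Measurement Error in Regression Models," *Journal of the American Statistical Association*, 103, 1570–1583.

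Mack, Y. P., and Silverman, B. W. (1982), "Weak and Strong Uniform Consistency of Kernel Regression Estimates," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61, 405–415.

Ruppert, D., and Wand, M. P. (1994), "Multivariate Locally Weighted Least Squares Regression," *The Annals of Statistics*, 22, 1346–1370.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *The Annals of Statistics*, 8, 1348–1360.

Varah, J. M. (1982), "A Spline Least Squares Method for Numerical Parameter Estimation in Differential Equations," *SIAM Journal on Scientific and Statistical Computing*, 3, 28–46.
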